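\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat{\theta}}
\newcommand{\wt}{\widetilde{\theta}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Almost sure CLT for causal ARX processes]
{On the almost sure central limit theorem for causal ARX processes in adaptive tracking: finite variance and loss of controllability}
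\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an almost sure central limit theorem for the least squares estimator of a scalar causal ARX$(p,q)$ process with known input gain in adaptive tracking. We assume neither controllability nor a noise moment of order greater than two. The noise is a martingale difference sequence with constant conditional variance, whose conditional tails are dominated by those of a square integrable variable. The reference is a trigonometric polynomial plus a predictable perturbation. The energy of the perturbation is $o(n)$ if the limiting information matrix is invertible, and $o(\log n)$ if it is singular. In the singular case, the theorem has the two speeds $\sqrt n$ and $\sqrt{\log n}$, an explicit covariance and the weights $1/(n\log n)$, while the usual logarithmic averages obey an arcsine law. Under a slightly stronger condition on the perturbation, moments of all orders converge, with no further assumption on the noise.
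\end{abstract}

\maketitle

\section{INTRODUCTION}

The self-tuning regulator of \AA str\"om and Wittenmark \cite{AW} estimates a linear system by least squares and controls it as if the estimate were exact. The data are then produced by the estimator itself, and a basic question of system identification is how much they reveal about the system.

For ARX processes with known input gain, Guo and Chen \cite{GC} proved that this regulator is stable and optimal. Guo \cite{Guo} obtained strong consistency and a logarithm law under a coprimeness assumption, also called controllability. The central limit theorem is due to Bercu \cite{B98} in the autoregressive case and to Bercu and V\'azquez \cite{BV1} for controllable processes. All these results require a noise moment of order $a>2$. Each restriction can be relaxed by changing the algorithm. Weighted least squares converge for white noise with finite variance \cite{BV1}, and an added excitation replaces controllability at the price of optimal tracking \cite{BV2}. Recently, Liu \cite{Liu} treated an unknown input gain and bounded references, again under coprimeness and with $a>2$. Among other things, he proved asymptotic normality and showed that, for the zero reference, the information on the common scale of the coefficients grows like $\log n$.

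The almost sure central limit theorem (ASCLT) goes back to Brosamler \cite{Bro}, Schatte \cite{Sch}, and Lacey and Philipp \cite{LP}. For sums of independent and identically distributed variables with finite variance, it extends to unbounded test functions \cite{BCH}. Vector martingales were studied by Chaabane and Maaouia \cite{CM}, and by Bercu, C\'enac and Fayolle \cite{BCF}. The work closest to ours is that of Bercu and V\'azquez \cite{BV3}. For a causal and controllable ARX process, a noise with bounded conditional moments of order $a>2$, and a reference with energy $o(n)$, they proved that
\begin{equation}\label{OLD}
\frac1{\log n}\sum_{k=1}^n\frac1k\,\delta_{\sqrt k(\wh_k-\theta)}\Rightarrow\cN(0,L^{-1})\qquad\text{a.s.}
\end{equation}
for an explicit matrix $L$. They also obtained the convergence of the moment of order $2m$ when $a>2m$.

Our purpose is to improve \eqref{OLD} while keeping the same estimator and the same control. First, we replace the condition $a>2$ by a tail condition which holds for every centered white noise with finite variance. Under a summability condition on the nonpersistent part of the reference, all moments in the ASCLT converge for such a noise. Second, we remove controllability, and we allow the reference to contain a set point or a periodic signal. The matrix $L$ may then be singular. In that case we require the nonpersistent part of the reference to have energy $o(\log n)$, and we show that $O(\log n)$ would not suffice. We obtain a Gaussian ASCLT with two speeds and iterated logarithmic averaging. We also identify the limit in distribution of the logarithmic averages, which is a random measure.

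The proofs rest on two estimates. The first is a stability bound which needs no rate for the largest noise value. It sets aside a bounded number of exceptional instants, a device familiar in adaptive linear quadratic control \cite{AS}. We select these instants by means of a ratio of determinants. The second is an inequality of Hardy type which decouples the range of $L$ from its kernel, in any dimension. It lets us compare the prediction errors with those of a reduced regression. A comparison of this kind, through a scalar Schur complement, is used in \cite{Liu} for the direction of the unknown gain.

Section \ref{SARX} describes the model and the limiting matrices. Section \ref{SMR} contains the main results, Section \ref{SEX} works out an example, and Section \ref{SC} concludes. The martingale tools are gathered in Appendix A, and the results are proved in Appendix B.

\section{ARX processes}\label{SARX}

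Let $p\ge1$, $q\ge0$ and $d=p+q$. We write $\log t=\max(1,\ln t)$ and we denote by $R$ the backward shift. The output $X_n$, the input $U_n$ and the noise $\veps_n$ are linked by
\begin{equation}\label{ARX}
A(R)X_{n+1}=B(R)U_n+\veps_{n+1},\qquad n\ge0,
\end{equation}
where $A(z)=1-a_1z-\dots-a_pz^p$ and $B(z)=1+b_1z+\dots+b_qz^q$. The process is \emph{causal} if $B$ has no zero in the closed unit disk. With
\[
\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^T,\qquad
\Phi_n=(X_n,\dots,X_{n-p+1},U_{n-1},\dots,U_{n-q})^T,
\]
equation \eqref{ARX} reads $X_{n+1}=\theta^T\Phi_n+U_n+\veps_{n+1}$.

The noise is adapted to a filtration $(\cF_n)$ and satisfies
\begin{equation}\label{H1}
\dE[\veps_{n+1}|\cF_n]=0,\qquad \dE[\veps_{n+1}^2|\cF_n]=\sigma^2>0\qquad\text{a.s.}
\end{equation}
We also suppose that there are a random variable $\zeta\ge0$ with $\dE[\zeta^2]<\infty$ and an almost surely finite random variable $\kappa$ such that, almost surely,
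\begin{equation}\label{H2}
\dP(|\veps_{n+1}|>t\,|\,\cF_n)\le\kappa\,\dP(\zeta>t)\qquad\text{for all }n\ge0,\ t\ge0.
\end{equation}
This holds for independent and identically distributed variables with finite variance, in their natural filtration. By Markov's inequality, it also holds under the assumption of \cite{BV3} that $\sup_n\dE[|\veps_{n+1}|^a|\cF_n]<\infty$ a.s.\ for some $a>2$.

Starting from arbitrary $\Phi_0$ and $\wh_0$, the least squares estimator and the control are
\begin{gather}
\wh_{n+1}=\wh_n+S_n^{-1}\Phi_n\bigl(X_{n+1}-U_n-\wh_n^{\,T}\Phi_n\bigr),\qquad
S_n=I+\sum_{k=0}^n\Phi_k\Phi_k^T,\label{LS}\\
U_n=x_{n+1}-\wh_n^{\,T}\Phi_n,\label{CONTROL}
\end{gather}
where $(x_n)$ is the reference trajectory. In closed loop,
\begin{equation}\label{CL}
X_{n+1}-x_{n+1}=\pi_n+\veps_{n+1},\qquad \pi_n=(\theta-\wh_n)^T\Phi_n.
\end{equation}
We consider references of the form
\begin{equation}\label{REF}
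x_n=\sum_{\lambda\in\Lambda}c_\lambda\lambda^{-n}+y_n,\qquad\text{and we set}\qquad E_n=\sum_{k=1}^ny_k^2.
\end{equation}
Here $\Lambda$ is a finite subset of the unit circle, stable under conjugation, the $c_\lambda$ are nonzero constants with $c_{\bar\lambda}=\overline{c_\lambda}$, and $(y_n)$ is real and predictable. The setting of \cite{BV3} corresponds to $\Lambda=\emptyset$.

We now define the limiting matrices for a causal process. Let $P=(A-1)/B$ and
\begin{align*}
F(z)&=\bigl(1,z,\dots,z^{p-1},P(z),\dots,z^{q-1}P(z)\bigr)^T=\sum_{j\ge0}F_jz^j,\\
G(z)&=\Bigl(1,z,\dots,z^{p-1},\frac{A(z)}{B(z)},\dots,z^{q-1}\frac{A(z)}{B(z)}\Bigr)^T=\sum_{j\ge0}G_jz^j.
\end{align*}
Denote by $\mu$ the uniform probability on the unit circle and by $*$ the conjugate transpose. For $j\ge0$, put
\begin{equation}\label{DEFL}
L_j=\int z^{-j}F(z)F(z)^*d\mu(z)+\frac1{\sigma^2}\sum_{\lambda\in\Lambda}|c_\lambda|^2\lambda^{-j}G(\lambda)G(\lambda)^*,\qquad L=L_0.
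\end{equation}
When $\Lambda=\emptyset$, $L$ is the matrix in \eqref{OLD}. Let $r=\dim\Ker L$, let $\Pi$ be the orthogonal projection onto $\Ker L$, and let $L^+$ be the Moore--Penrose inverse of $L$. The information collected on $\Ker L$ will be described by
\begin{equation}\label{DEFT}
T=\int\bigl(F(z)^*L^+F(z)\bigr)\,\Pi\,G(z)G(z)^*\,\Pi\;d\mu(z).
\end{equation}

\begin{lem}\label{LKER}
Assume that the process is causal. Write $P=A_0/B_0$ in lowest terms and set $r_0=\min(p-\deg A_0,\,q-\deg B_0)$, with $\deg0=-\infty$. Then $r=\max(r_0-|\Lambda|,0)$. The matrix $L+T$ is positive definite, and its inverse is $L^++T^+$.
\end{lem}

We call the process \emph{controllable} if $r_0=0$. This means that $A-1$ and $B$ are coprime, and that $\deg(A-1)=p$ or $\deg B=q$. The degree condition is implicit in \cite{BV3}, since $L$ is singular without it. Finally, we set
\begin{equation}\label{NORM}
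D_n=\sqrt n\,(I-\Pi)+\sqrt{\log n}\;\Pi,\qquad
(v_n,\gamma_n)=\begin{cases}\bigl(n,\ 1/n\bigr)&\text{if }r=0,\\[2pt] \bigl(\log n,\ 1/(n\log n)\bigr)&\text{if }r\ge1.\end{cases}
\end{equation}

\section{MAIN RESULTS}\label{SMR}

We begin with the ASCLT for the whole parameter.

\begin{thm}\label{T1}
Assume that the ARX$(p,q)$ process is causal, that the noise satisfies \eqref{H1} and \eqref{H2}, and that the reference \eqref{REF} satisfies $E_n=o(v_n)$ a.s. Then
\begin{equation}\label{INFO}
\lim_{n\to\infty}D_n^{-1}S_nD_n^{-1}=\sigma^2(L+T)\qquad\text{a.s.}
\end{equation}
and
\begin{equation}\label{ASCLT}
\frac1{\log v_n}\sum_{k=1}^n\gamma_k\,\delta_{D_k(\wh_k-\theta)}\Rightarrow\cN\bigl(0,(L+T)^{-1}\bigr)\qquad\text{a.s.}
\end{equation}
If moreover $\sum y_n^2/v_n<\infty$ a.s., then \eqref{ASCLT} extends to all continuous test functions of polynomial growth.
\end{thm}

\begin{rem}
For a controllable process, $r=0$, $T=0$, $D_n=\sqrt n\,I$ and $v_n=n$. Hence Theorem \ref{T1} contains \eqref{OLD}, with the same condition on the reference and a weaker condition on the noise.
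\end{rem}

The next result describes what becomes of the logarithmic averages when $L$ is singular.

\begin{thm}\label{T2}
Assume that the process is causal, that \eqref{H1} and \eqref{H2} hold, that $r\ge1$ and that $E_n=o(\log n)$ a.s.
\begin{enumerate}
\item[(i)] We have
\[
\frac1{\log n}\sum_{k=1}^n\frac1k\,\delta_{\sqrt k(I-\Pi)(\wh_k-\theta)}\Rightarrow\cN(0,L^+)\qquad\text{a.s.}
\]
and this extends to all continuous test functions of polynomial growth.
\item[(ii)] Let $(\mathsf B_t)$ be a Brownian motion with covariance matrix $T^+$. As random finite measures, for the weak topology,
\[
\frac1{\log n}\sum_{k=1}^n\frac1k\,\delta_{D_k(\wh_k-\theta)}\ \xrightarrow{\ \mathcal L\ }\ \int_0^1\cN\bigl(\mathsf B_t/\sqrt t,\;L^+\bigr)\,dt.
\]
\item[(iii)] For every $u\in\dR^d$ with $\Pi u\ne0$ and every $0\le t\le1$,
\[
\lim_{n\to\infty}\dP\Bigl(\frac1{\log n}\sum_{k=1}^n\frac1k\ind_{\{u^T(\wh_k-\theta)>0\}}\le t\Bigr)=\frac2\pi\arcsin\sqrt t.
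\]
\end{enumerate}
\end{thm}

\begin{rem}
Signs are not affected by a positive normalization. By (iii), when $\Pi u\neq0$, no such normalization of $u^T(\wh_k-\theta)$ satisfies a logarithmic ASCLT with a nondegenerate Gaussian limit. For the zero reference, controllability is therefore necessary and sufficient for all coordinates of the estimator to satisfy such a theorem. The obstruction is the one which rules out Ces\`aro averages for random walks \cite{EK}, here in the time scale $\log n$.
\end{rem}

\begin{cor}\label{C1}
Assume that the process is causal, that \eqref{H1} and \eqref{H2} hold, and that almost surely $E_n=o(v_n)$ and $\sum y_n^2/n<\infty$. Then, for every integer $m\ge1$,
\begin{equation}\label{MOM}
\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^nk^{m-1}\bigl((\wh_k-\theta)^TL(\wh_k-\theta)\bigr)^m=\prod_{j=0}^{m-1}(d-r+2j)\qquad\text{a.s.}
\end{equation}
In addition,
\begin{equation}\label{LOGLAW}
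\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n(X_k-x_k-\veps_k)^2=\sigma^2(d-r)\qquad\text{a.s.}
\end{equation}
\end{cor}

\begin{rem}
In \cite{BV3}, convergence \eqref{MOM} is obtained for $r=0$ and $\Lambda=\emptyset$ from a noise moment of order $a>2m$. Our assumption on the noise does not depend on $m$. In return, we ask that $\sum y_n^2/n<\infty$, which is slightly more than $E_n=o(n)$. When $r\ge1$, this follows from $E_n=o(\log n)$.
\end{rem}

Our last result shows that the condition $o(\log n)$ cannot be replaced by $O(\log n)$, and that the moment order two cannot be lowered.

\begin{prop}\label{P1}
\leavevmode
\begin{enumerate}
\item[(i)] Assume causality, \eqref{H1}, \eqref{H2} and $r\ge1$. There are an initial state $\Phi_0$ and a predictable sequence $(y_n)$ with $E_n=O(\log n)$ a.s.\ such that $\Pi\wh_n=\Pi\wh_0$ for all $n$. In particular, \eqref{ASCLT} fails.
\item[(ii)] Let $p=1$, $q=0$ and $x_n=0$. For every $0<a<2$, there is a symmetric, independent and identically distributed noise with $\dE|\veps_1|^a<\infty$ for which $\sqrt n(\wh_n-\theta)\to0$ a.s. In particular, \eqref{OLD} fails.
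\end{enumerate}
\end{prop}

\section{An example}\label{SEX}

Consider the ARX$(2,1)$ process with the zero reference and
\[
A(z)=1-az(1+bz),\qquad B(z)=1+bz,\qquad |b|<1.
\]
Then $\theta=(a,ab,b)^T$ and $F(z)=(1,z,-az)^T$, so that
\[
L=\begin{pmatrix}1&0&0\\0&1&-a\\0&-a&a^2\end{pmatrix}.
\]
The kernel of $L$ is spanned by $u=(0,a,1)^T$. On the unit circle, $F^*L^+F=2$ and $u^TG=1/B$. Hence $u^TTu=2/(1-b^2)$ and $T^+=\frac12(1-b^2)uu^T$. Denote by $\widehat a_k$ and $\widehat b_k$ the first and last coordinates of $\wh_k$. For every noise satisfying \eqref{H1} and \eqref{H2}, we obtain almost surely
\[
\frac1{\log n}\sum_{k=1}^n\frac1k\,\delta_{\sqrt k(\widehat a_k-a)}\Rightarrow\cN(0,1)
\]
and
\[
\frac1{\log\log n}\sum_{k=1}^n\frac1{k\log k}\,\delta_{\sqrt{\log k}\,(\widehat b_k-b)}\Rightarrow\cN\Bigl(0,\frac{1-b^2}2\Bigr),
\]
with convergence of all moments. The logarithmic proportion of instants at which $\widehat b_k>b$ converges in distribution to the arcsine law. If the zero reference is replaced by a nonzero constant, then $\Lambda=\{1\}$ and $r=0$. All three coordinates then satisfy the logarithmic ASCLT with speed $\sqrt n$.

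\section{Conclusion}\label{SC}

For causal ARX processes, the ASCLT in adaptive tracking holds under the second order conditions \eqref{H1} and \eqref{H2}, for references of the form \eqref{REF} with $E_n=o(v_n)$. The rank of $L$ determines the speeds and the averaging method. When $L$ is singular, Proposition \ref{P1} rules out a theorem for all predictable perturbations of larger energy. Deterministic perturbations of larger energy are not treated here.

\section*{Appendix A\\ Almost sure limit theorems for martingales}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{thm}{0}

We may assume that $\kappa=1$ in \eqref{H2}. Indeed, fix an integer $j$. From the first $n$ at which \eqref{H2} fails with $j$ in place of $\kappa$, replace $\veps_{n+1},\veps_{n+2},\dots$ by independent symmetric variables with values $\pm\sigma$, on an enlarged space. The new noise satisfies \eqref{H1}, and \eqref{H2} with $\kappa=1$ and another $\zeta$. It agrees with the old one on $\{\kappa\le j\}$, whose probability tends to one. Thus almost sure statements and limits in distribution carry over.

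In both appendices, pathwise relations hold almost surely. The letter $C$ denotes a finite constant, possibly random, which does not depend on the time indices. We freely use the strong law for martingales and the Robbins--Siegmund theorem \cite{Duflo}.

Let $(Z_n)$ be an adapted sequence in a Euclidean space and let $M_0^Z$ be $\cF_0$-measurable. With $S_{-1}^Z=I$, we write
\begin{gather*}
S_n^Z=I+\sum_{k=0}^nZ_kZ_k^T,\qquad M_n^Z=M_0^Z+\sum_{k=1}^nZ_{k-1}\veps_k,\qquad V_n^Z=(M_n^Z)^T(S_{n-1}^Z)^{-1}M_n^Z,\\
f_n^Z=Z_n^T(S_n^Z)^{-1}Z_n,\qquad g_n^Z=Z_n^T(S_{n-1}^Z)^{-1}Z_n,\qquad \pi_n^Z=-Z_n^T(S_{n-1}^Z)^{-1}M_n^Z.
\end{gather*}
We omit the superscript $Z$ in the rest of this appendix. Recall that
\begin{equation}\label{DET}
g_n=\sup_{u\ne0}\frac{(u^TZ_n)^2}{u^TS_{n-1}u},\qquad 1+g_n=\frac1{1-f_n}=\frac{\det S_n}{\det S_{n-1}},\qquad f_n\le\ln\frac{\det S_n}{\det S_{n-1}}.
\end{equation}
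The first bound is classical, see \cite{LW,Duflo}.

\begin{lem}\label{LA1}
Under \eqref{H1}, for every $\eta>0$,
\[
\max_{k\le n}V_k+\sum_{k=0}^n\frac{\pi_k^2}{1+g_k}=O\bigl((\log\det S_n)^{1+\eta}\bigr).
\]
\end{lem}

\begin{proof}
We have $\dE[V_{n+1}|\cF_n]=V_n-\pi_n^2/(1+g_n)+\sigma^2f_n$. Put $h_n=(1+\ln\det S_n)^{1+\eta}$. By \eqref{DET}, $\sum f_n/h_n<\infty$. The Robbins--Siegmund theorem shows that $V_n/h_{n-1}$ is bounded and that $\sum\pi_n^2/((1+g_n)h_n)<\infty$. Since $(h_n)$ is nondecreasing, the lemma follows.
\end{proof}

The next statement is a variant of the ASCLT of Chaabane and Maaouia \cite{CM}. We prove it by their method of characteristic functions.

\begin{thm}\label{TA2}
Assume \eqref{H1} and \eqref{H2}. Let $\Pi$ be any orthogonal projection, of rank $r$, and define $D_n$, $v_n$, $\gamma_n$ by \eqref{NORM}. If $D_n^{-1}S_nD_n^{-1}$ converges a.s.\ to a deterministic matrix $J$, then
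\[
\frac1{\log v_n}\sum_{k=1}^n\gamma_k\,\delta_{D_k^{-1}M_k}\Rightarrow\cN(0,\sigma^2J)\qquad\text{a.s.}
\]
\end{thm}

\begin{proof}
Note that $\|D_kD_n^{-1}\|^2\le v_k/v_n$ for $k\le n$, and that
\[
\sum_{k\le n}\gamma_k\sim\log v_n,\qquad \sum_{k\le n}\gamma_k\sqrt{v_k}=O(\sqrt{v_n}).
\]
Fix $u$ and put $a_{n,j}=u^TD_n^{-1}Z_{j-1}$ for $1\le j\le n$. The assumption implies $D_n^{-1}Z_n\to0$. Hence $\max_j|a_{n,j}|\to0$ and $\sum_ja_{n,j}^2\to u^TJu$. Let $\varphi_j(t)=\dE[e^{it\veps_j}|\cF_{j-1}]$. By \eqref{H1} and \eqref{H2},
\[
|\varphi_j(t)-1|\le\sigma^2t^2/2,\qquad |\varphi_j(t)-1+\sigma^2t^2/2|\le t^2\,\dE[\zeta^2\min(1,|t|\zeta)].
\]
Therefore $\prod_{j\le n}\varphi_j(a_{n,j})\to\exp(-\sigma^2u^TJu/2)$.

Fix an integer $K$. Let $a'_{n,j}=a_{n,j}$ if $\sigma^2a_{n,j}^2\le1$ and $\|D_j^{-1}S_{j-1}D_j^{-1}\|\le K$, and let $a'_{n,j}=0$ otherwise. Considering the last $j\le k$ with $a'_{n,j}\ne0$, we see that $\sum_{j\le k}(a'_{n,j})^2\le K|u|^2v_k/v_n$. Thus
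\[
\mathcal E_{n,k}=\prod_{j=1}^k\frac{\exp(ia'_{n,j}\veps_j)}{\varphi_j(a'_{n,j})},\qquad 0\le k\le n,
\]
is a martingale in $k$ with mean one, and $|\mathcal E_{n,k}|\le\exp(\sigma^2K|u|^2v_k/v_n)$. In particular,
\[
\dE|\mathcal E_{n,k}-1|^2=\dE|\mathcal E_{n,k}|^2-1=O(v_k/v_n).
\]
The variables $\xi_n=\mathcal E_{n,n}-1$ are uniformly bounded. For $k\le n$,
\[
|\dE[\xi_n\overline{\xi_k}]|=|\dE[(\mathcal E_{n,k}-1)\overline{\xi_k}]|=O(\sqrt{v_k/v_n}).
\]
It follows that $\dE|\sum_{k\le n}\gamma_k\xi_k|^2=O(\log v_n)$. We apply the Borel--Cantelli lemma along a subsequence with $\log v_{n_j}\sim j^2$ and we fill the gaps by boundedness. This gives $\sum_{k\le n}\gamma_k\xi_k=o(\log v_n)$.

On the event $\{\sup_j\|D_j^{-1}S_{j-1}D_j^{-1}\|\le K\}$, we have $a'_{n,j}=a_{n,j}$ for all $j$ once $n$ is large, so that
\[
\exp(iu^TD_n^{-1}M_n)=(1+\xi_n)\exp(-\sigma^2u^TJu/2)+o(1).
\]
Letting $K\to\infty$, we obtain the almost sure convergence of the characteristic functions at $u$. By Fubini's theorem, they almost surely converge at Lebesgue almost every $u$. This implies weak convergence.
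\end{proof}

For the moments, a pathwise bound on the jumps takes the place of the moment assumption of \cite{BCF}.

\begin{thm}\label{TA3}
Assume \eqref{H1}, and let $(v_n,\gamma_n)$ be either pair in \eqref{NORM}. If $S_n=O(v_n)$ and $|Z_n\veps_{n+1}|^2=O(v_n)$ a.s., then for every $m\ge2$,
\[
\Bigl|\frac{M_n}{\sqrt{v_n}}\Bigr|^m+\sum_{k=1}^n\gamma_k\Bigl|\frac{M_k}{\sqrt{v_k}}\Bigr|^m=O(\log v_n)\qquad\text{a.s.}
\]
\end{thm}

\begin{proof}
We may assume that $Z_n$ is scalar. Fix an integer $K$ and put
\[
\xi_k=Z_{k-1}\veps_k\ind_{\{\sigma^2S_{k-1}\le Kv_k\}},\qquad \xi'_k=\xi_k\ind_{\{\xi_k^2\le Kv_k\}},\qquad M'_n=\sum_{k=1}^n\bigl(\xi'_k-\dE[\xi'_k|\cF_{k-1}]\bigr).
\]
Then $h_n=\sum_{k\le n}\dE[\xi_k^2|\cF_{k-1}]\le Kv_n$. As $\xi_k$ is conditionally centered,
\[
\sum_{k=1}^n|\dE[\xi'_k|\cF_{k-1}]|\le\sum_{k=1}^n\frac{h_k-h_{k-1}}{\sqrt{Kv_k}}\le2\sqrt{h_n}\le2\sqrt{Kv_n}.
\]
Almost surely, no truncation takes place when $K$ is large enough, and then $M_n=M'_n+O(\sqrt{v_n})$. It suffices to treat $M'_n$.

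Let $n_{-1}=0$ and, for $j\ge0$,
\[
n_j=\max\{n:v_n\le4^j\},\qquad \Theta_j=2^{-j}\max_{n_{j-1}<k\le n_j}|M'_k-M'_{n_{j-1}}|.
\]
On the $j$th block, the increasing process of $M'$ is at most $K4^j$ and its jumps are at most $2^{j+1}\sqrt K$. By Burkholder's inequality \cite[Theorem 2.11]{HH}, $\dE[\Theta_j^{2m}|\cF_{n_{j-1}}]$ is bounded by a deterministic constant. The strong law for martingales then gives $\sum_{j\le l}\Theta_j^m=O(l)$. For $n_{j-1}<k\le n_j$,
\[
|M'_k|/\sqrt{v_k}\le2\sum_{i=0}^j2^{i-j}\Theta_i.
\]
By Young's convolution inequality, the $m$th powers of the right-hand side also have sum $O(l)$ over $j\le l$. Since the sum of the $\gamma_k$ over a block is bounded, the result follows.
\end{proof}

\section*{Appendix B\\ Proofs of the main results}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{thm}{0}

Except in the proof of Proposition \ref{P1}(ii), we assume causality, \eqref{H1} and \eqref{H2}. Symbols without a superscript now refer to $Z=\Phi$ and $M_0=\wh_0-\theta$. By \eqref{LS},
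\begin{equation}\label{NE}
\wt_n:=\wh_n-\theta=S_{n-1}^{-1}M_n,\qquad V_n=\wt_n^{\,T}S_{n-1}\wt_n.
\end{equation}
We call a sequence \emph{slow} if it is $O((\log n)^\eta)$ for every $\eta>0$.

\begin{proof}[Proof of Lemma \ref{LKER}]
For $u\in\dR^d$, put $u_X(z)=\sum_{i=1}^pu_iz^{i-1}$ and $u_U(z)=\sum_{i=1}^qu_{p+i}z^{i-1}$. Then $u^TF=u_X+u_UP$ and $u^TG=u^TF+u_U/B$. By \eqref{DEFL}, $u\in\Ker L$ if and only if $u^TF\equiv0$ and $u^TG$ vanishes on $\Lambda$.

The first condition means that $(u_X,u_U)=(-cA_0,cB_0)$ for a real polynomial $c$ of degree less than $r_0$. Since $B_0$ has no zero on the circle, the second one then means that $c$ vanishes on $\Lambda$. This gives the value of $r$. It also shows that
\begin{equation}\label{KERG}
u^TG=u_U/B\not\equiv0\qquad\text{for all }u\in\Ker L,\ u\ne0.
\end{equation}
As $F(z)\ne0$ and $\Pi F(z)=0$, we have $F(z)^*L^+F(z)>0$ on the circle. Hence $T$ is positive definite on $\Ker L$. It vanishes on $\Ran L$, which completes the proof.
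\end{proof}

\subsection*{The ideal regressor}
By \eqref{CONTROL}, $U_n=\pi_n+x_{n+1}-\theta^T\Phi_n$. Together with \eqref{CL}, this gives
\[
\Phi_{n+1}=Q\Phi_n+F_0\veps_{n+1}+G_0(\pi_n+x_{n+1}).
\]
The matrix $Q$ shifts the output block and the input block. Its first row is zero and, if $q\geq1$, its row $p+1$ is $-\theta^T$. Its nonzero eigenvalues are the inverses of the zeros of $B$, so $\|Q^j\|$ decays geometrically. One checks that $(I-zQ)F(z)=F_0$ and $(I-zQ)G(z)=G_0$, that is, $F_j=Q^jF_0$ and $G_j=Q^jG_0$. Define
\[
\Psi_n=\sum_{j=0}^{n-1}F_j\veps_{n-j}+\sum_{\lambda\in\Lambda}c_\lambda\lambda^{-n}G(\lambda),\qquad\Delta_n=\Phi_n-\Psi_n.
\]
By the previous proof, $\Pi\Psi_n=0$. Moreover,
\begin{equation}\label{DELTA}
\Delta_{n+1}=Q\Delta_n+G_0(\pi_n+y_{n+1}).
\end{equation}
Young's inequality yields
\begin{equation}\label{YOUNG}
\sum_{k=0}^n|\Delta_k|^2\le Cw_n,\qquad\text{where}\quad w_n=1+E_n+\sum_{k=0}^{n-1}\pi_k^2.
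\end{equation}

\begin{lem}\label{LB1}
For every $j\ge0$, $n^{-1}\sum_{k=j}^n\Psi_k\Psi_{k-j}^T\to\sigma^2L_j$. In particular, $g_n^\Psi\to0$.
\end{lem}

\begin{proof}
By \eqref{H2}, we have $\sum\dP(\veps_k^2>k)<\infty$ and
\[
\sum_k k^{-2}\,\dE[\veps_k^4\ind_{\{\veps_k^2\le k\}}]\le\sum_k k^{-2}\,\dE[\min(\zeta^2,k)^2]<\infty.
\]
Also $\dE[\veps_k^2\ind_{\{\veps_k^2>k\}}|\cF_{k-1}]\to0$. The strong law for martingales gives $n^{-1}\sum_{k\le n}\veps_k^2\to\sigma^2$. It also shows that the sums of $\veps_k\veps_{k-i}$ for $i\ge1$, and of $\lambda^k\veps_k$ for $|\lambda|=1$, are $o(n)$.

This proves the first claim when the filter $(F_i)$ is truncated at $i\le l$. The neglected part has $\ell^2$ norm at most $C\sqrt n\sum_{i>l}|F_i|$ on $\{0,\dots,n\}$, so we may let $l\to\infty$. The second claim follows because $\Psi_n\in\Ran L$ and $|\Psi_n|^2=o(n)$.
\end{proof}

\subsection*{Stability}
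Put $\tau_n=1+\max_{k\le n}|\wt_k|^2$.

\begin{lem}\label{LB2}
Assume that $E_n=o(v_n)$. For every $\eta>0$ and every integer $N\ge1$,
\begin{equation}\label{KEY}
w_n=O\Bigl(\bigl(E_n+(\log n)^{1+\eta}w_n^{d/N}\bigr)\tau_n^N\Bigr).
\end{equation}
Moreover, $\sum_{k\le n}\pi_k^2=O((\log n)^c)$ for some constant $c$.
\end{lem}

\begin{proof}
Let $\ell_n=(\log(n+w_n))^{1+\eta}$. Since $\tr S_n\le C(n+w_n)$, Lemma \ref{LA1} gives
\begin{equation}\label{BASIC}
\max_{k\le n}V_k+\sum_{k=0}^n\frac{\pi_k^2}{1+g_k}\le C\ell_n,\qquad\tau_n\le C\ell_n.
\end{equation}

We first bound a single prediction error. As $g_k^\Psi$ is bounded, \eqref{DET}, \eqref{NE} and \eqref{YOUNG} give
\[
(\wt_k^{\,T}\Psi_k)^2\le C\Bigl(|\wt_k|^2+\sum_{j<k}(\wt_k^{\,T}\Psi_j)^2\Bigr)\le C\bigl(V_k+|\wt_k|^2w_k\bigr).
\]
We also have $(\wt_k^{\,T}\Delta_k)^2\le C|\wt_k|^2w_k$. Hence
\begin{equation}\label{ONE}
\pi_k^2\le C(\ell_n+\tau_nw_k),\qquad k\le n.
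\end{equation}

Next we show that \eqref{ONE} is needed only a bounded number of times. Consider the regressor $\Xi_k=(\Psi_k^T,\Delta_k^T)^T$ in $\dR^{2d}$. Using the test vectors $(u,u)$ and $(u,0)$ in \eqref{DET}, we find $g_k\le2g_k^\Xi$ and $g_k^\Psi\le g_k^\Xi$. Put $\omega_k=\det S_k^\Xi/\det S_k^\Psi$, so that $\omega_{-1}=1$. Then
\[
\frac{\omega_k}{\omega_{k-1}}=\frac{1+g_k^\Xi}{1+g_k^\Psi}\ge1,\qquad 1+g_k\le C\frac{\omega_k}{\omega_{k-1}},\qquad\omega_n\le\det S_n^\Delta\le Cw_n^d,
\]
where the last bound uses Fischer's determinant inequality and \eqref{YOUNG}. Given $n$, call $k\in\{0,\dots,n-1\}$ \emph{exceptional} if $\omega_k/\omega_{k-1}>\omega_n^{1/N}$. There are fewer than $N$ exceptional indices. By \eqref{BASIC},
\begin{equation}\label{REG}
\sum_{\substack{k<n\\ k\text{ not exceptional}}}\pi_k^2\le C\ell_nw_n^{d/N}.
\end{equation}
From \eqref{ONE} and \eqref{REG}, we get for all $k\le n$
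\[
w_k\le C\bigl(E_n+\ell_nw_n^{d/N}\bigr)+C\tau_n\sum_{\substack{j<k\\ j\text{ exceptional}}}w_j.
\]
Induction over the exceptional indices gives
\begin{equation}\label{KEY0}
w_n\le C\bigl(E_n+\ell_nw_n^{d/N}\bigr)\tau_n^N.
\end{equation}
Take $N=2d$ and $\eta=1$. Then $w_n\le C(E_n+\sqrt{w_n})(\log(n+w_n))^{4d+2}$. As $E_n=o(n)$, this forces $w_n\le n^2$ for large $n$, and then
\begin{equation}\label{ROUGH}
w_n=O\bigl((1+E_n)(\log n)^{8d+4}\bigr).
\end{equation}
In particular $\log(n+w_n)=O(\log n)$, so \eqref{KEY} follows from \eqref{KEY0}. If $r\ge1$, then $E_n=o(\log n)$ and \eqref{ROUGH} finishes the proof.

Suppose now that $r=0$. Keep $N=2d$ and let $l=\lfloor n/(4d)\rfloor$. Some interval $\{m,\dots,m+2l-1\}\subset\{0,\dots,n-1\}$ contains no exceptional index. By \eqref{REG} and \eqref{ROUGH}, the sum of the $\pi_k^2$ over this interval is $o(n)$. Starting \eqref{DELTA} at time $m$, we obtain, for some $0<s<1$,
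\[
\sum_{k=m+l+1}^{m+2l}|\Delta_k|^2\le Cs^{l}w_n+o(n)=o(n).
\]
By Lemma \ref{LB1}, the sum of the $\Psi_k\Psi_k^T$ over the same indices is $\sigma^2lL+o(n)$, uniformly in $m$. Since $L$ is positive definite, $\lambda_{\min}(S_n)\ge n/C$. Therefore
\[
g_n\le C|\Phi_n|^2/n\le C(1+w_n/n)=O\bigl((\log n)^{8d+4}\bigr),
\]
and \eqref{BASIC} gives the required bound on $\sum_{k\le n}\pi_k^2$.
\end{proof}

\subsection*{The reduced regression}
We decompose vectors along $\dR^d=\Ran L\oplus\Ker L$ and write
\[
\Phi_n=(Y_n,W_n),\qquad M_n=(M_n^Y,M_n^W),\qquad\wt_n=(\alpha_n,\beta_n).
\]
When $r=0$, we simply have $Y_n=\Phi_n$. Let $\nu$ be the measure on the unit circle defined by
\[
\nu=(F^*L^+F)\,\mu+\frac1{\sigma^2}\sum_{\lambda\in\Lambda}|c_\lambda|^2\,G(\lambda)^*L^+G(\lambda)\,\delta_\lambda.
\]
It is invariant under conjugation, and $\int z^jd\nu=\tr(L^+L_j)$ for $j\geq0$. Its total mass is $d-r$.

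\begin{lem}\label{LB3}
Assume that $\sum|\Delta_n|^2/n<\infty$. Then $S_n^Y/n\to\sigma^2L$ on $\Ran L$, and the following hold.
\begin{enumerate}
\item[(a)] For every $0<s<1$, $|\veps_{n+1}|\sum_{j=0}^ns^{n-j}|\Phi_j|=o(\sqrt n)$.
\item[(b)] The sequence $M_n^Y/\sqrt n$ satisfies the logarithmic ASCLT with limit $\cN(0,\sigma^4L)$, for all continuous test functions of polynomial growth. The sequence $V_n^Y$ is slow.
\item[(c)] For every $j\ge0$, $(\log n)^{-1}\sum_{k=j}^n\pi_k^Y\pi_{k-j}^Y\to\sigma^2\int z^jd\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
By Kronecker's lemma, $\sum_{k\le n}|\Delta_k|^2=o(n)$. Thus Lemma \ref{LB1} gives
\begin{equation}\label{YY}
\frac1n\sum_{k=j}^nY_kY_{k-j}^T\to\sigma^2L_j.
\end{equation}

(a) There are deterministic constants $c$ and $s_1<1$ such that
\[
|\veps_{n+1}|\sum_{j=0}^ns^{n-j}|\Psi_j|\le c\,|\veps_{n+1}|\Bigl(1+\sum_{j=1}^ns_1^{n-j}|\veps_j|\Bigr).
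\]
The right-hand side is nondecreasing in each $|\veps_j|$. By \eqref{H2} and successive conditioning, it is stochastically dominated by $c\zeta_0(1+\sum_{j\ge1}s_1^{j-1}\zeta_j)$, where the $\zeta_j$ are independent copies of $\zeta$. This variable is square integrable, so the left-hand side is $o(\sqrt n)$ by the Borel--Cantelli lemma.

On the other hand, the adapted sequence $t_n=\sum_{j\le n}s^{n-j}|\Delta_j|$ satisfies $\sum t_n^2/n<\infty$. Hence $\sum t_n^2\veps_{n+1}^2/n<\infty$, and $t_n\veps_{n+1}=o(\sqrt n)$.

(b) Apply Theorem \ref{TA2} to $Z=Y$ with the zero projection. By (a), Theorem \ref{TA3} applies with $v_n=n$. It gives uniform integrability of all powers, as well as $(V_n^Y)^{m/2}=O(\log n)$ for every $m\ge2$.

(c) Write $N_k=M_k^Y$. We claim that, for every adapted sequence of matrices $(H_k)$ with a deterministic Ces\`aro limit $H$,
\begin{equation}\label{ABEL}
\frac1{\log n}\sum_{k=1}^n\frac{N_k^TH_kN_k}{k^2}\to\sigma^4\tr(HL).
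\end{equation}
For a constant sequence, this follows from (b). We may therefore assume that $\overline H_k=H_1+\dots+H_k=o(k)$. With $\Gamma_k=N_kN_k^T/k^2$, the sum in \eqref{ABEL} equals
\[
\tr(\overline H_n\Gamma_n)-\sum_{k=1}^{n-1}\tr\bigl(\overline H_k(\Gamma_{k+1}-\Gamma_k)\bigr).
\]
The first term is slow. Moreover,
\[
\Gamma_{k+1}-\Gamma_k=O\Bigl(\frac{|N_k|^2}{k^3}\Bigr)+\frac{N_kY_k^T+Y_kN_k^T}{(k+1)^2}\,\veps_{k+1}+\frac{Y_kY_k^T}{(k+1)^2}\,\veps_{k+1}^2.
\]
The first part contributes $o(\log n)$ by (b). By \eqref{YY}, $\sum_{k\le n}|Y_k|^2/k=O(\log n)$. As $|N_k|^2/k$ is slow, the second part gives a martingale with increasing process $O((\log n)^{3/2})$. This martingale is $o(\log n)$.

For the third part, it is enough to show that $\sum_{k\le n}|Y_k|^2\veps_{k+1}^2/k=O(\log n)$. By (a), the terms are eventually at most one. Truncate them at one and apply L\'evy's extension of the Borel--Cantelli lemma. Their conditional means are at most $\sigma^2|Y_k|^2/k$, which gives the bound. This proves \eqref{ABEL}.

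By (a), $N_k-N_{k-j}=o(\sqrt k)$ for fixed $j$. Hence
\[
\pi_{k-j}^Y=-\frac{Y_{k-j}^TL^+N_k}{\sigma^2k}+o\Bigl(\frac{|Y_{k-j}|(|N_k|+\sqrt k)}{k}\Bigr).
\]
By \eqref{ABEL} with $H_k=|Y_{k-j}|^2I$, the squares of the main terms have sum $O(\log n)$, and those of the remainders have sum $o(\log n)$. We conclude by \eqref{YY} and \eqref{ABEL} with $H_k=\sigma^{-4}L^+Y_kY_{k-j}^TL^+$.
\end{proof}

\subsection*{Information on the kernel}
Let $r\ge1$ and $K_n=\sum_{k=0}^nW_kY_k^T$. The Schur complement
\[
\Sigma_n=S_n^W-K_n(S_n^Y)^{-1}K_n^T
\]
satisfies $\beta^T\Sigma_n\beta=\min_\alpha(\alpha,\beta)^TS_n(\alpha,\beta)$, so it is nondecreasing in $n$. Put
\[
J_n=(S_{n-1}^W)^{-1/2}K_{n-1}(S_{n-1}^Y)^{-1/2},\qquad\rho_n=\|J_n\|<1.
\]
Then $\Sigma_{n-1}=(S_{n-1}^W)^{1/2}(I-J_nJ_n^T)(S_{n-1}^W)^{1/2}$. Block elimination in \eqref{NE} gives
\begin{align}
\alpha_n&=(S_{n-1}^Y)^{-1}\bigl(M_n^Y-K_{n-1}^T\beta_n\bigr),\label{ALPHA}\\
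\beta_n&=\Sigma_{n-1}^{-1}\bigl(M_n^W-K_{n-1}(S_{n-1}^Y)^{-1}M_n^Y\bigr),\label{BETA}\\
\pi_n-\pi_n^Y&=-\beta_n^T\bigl(W_n-K_{n-1}(S_{n-1}^Y)^{-1}Y_n\bigr).\label{DIFF}
\end{align}
In particular,
\begin{equation}\label{BETAB}
|(S_{n-1}^W)^{1/2}\beta_n|\le\frac{\sqrt{V_n^W}+\sqrt{V_n^Y}}{1-\rho_n^2}.
\end{equation}

\begin{lem}\label{LB4}
Assume that $r\ge1$ and $E_n=o(\log n)$. Then the hypothesis of Lemma \ref{LB3} holds, and the three sequences
\[
\sum_{k=1}^n\frac{\rho_k^2}k,\qquad |(S_{n-1}^W)^{1/2}\beta_n|,\qquad\sum_{k=0}^n(\pi_k-\pi_k^Y)^2
\]
are slow. Moreover, $S_n^W/\log n\to\sigma^2T$ on $\Ker L$, and $K_n=o(\sqrt{n\log n})$.
\end{lem}

\begin{proof}
By Lemma \ref{LB2}, $w_n=O((\log n)^c)$ for some $c$. Hence Lemma \ref{LB3} applies, by \eqref{YOUNG}. Since $W_n=\Pi\Delta_n$, we have $\tr S_n^W\le Cw_n$. Thus \eqref{DET} gives
\begin{equation}\label{FW}
\sum_{k=0}^nf_k^W=O(\log\log n),
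\end{equation}
and $V_n^W$ is slow by Lemma \ref{LA1}.

\emph{Step 1: decoupling at most instants.} For $j<k$, we have $|(S_{k-1}^W)^{-1/2}W_j|^2\le f_j^W$. The Cauchy--Schwarz inequality and \eqref{YY} give
\[
\rho_k^2\le\frac Ck\Bigl(\sum_{j<k}\sqrt{j+1}\,f_j^W\Bigr)\Bigl(\sum_{j<k}\frac{|Y_j|^2}{\sqrt{j+1}}\Bigr)\le\frac C{\sqrt k}\sum_{j<k}\sqrt{j+1}\,f_j^W.
\]
Let $t_k=1+\sum_{j\ge0,\,|j-k|\le q}|Y_j|^2$. Then $\sum_{k\le n}t_k=O(n)$, and so $\sum_{k>j}t_kk^{-3/2}\le C/\sqrt{j+1}$. Exchanging the sums, we obtain the Hardy type inequality
\begin{equation}\label{HARDY}
\sum_{k=1}^n\frac{\rho_k^2t_k}k\le C\sum_{j<n}f_j^W=O(\log\log n).
\end{equation}
Let $\cB=\{k\ge1:\rho_k^2>1/2\text{ or }f_k^W>1/2\}$. As $t_k/k$ is bounded, \eqref{FW} and \eqref{HARDY} imply
\begin{equation}\label{BAD}
\sum_{k\in\cB,\,k\le n}\frac{t_k}k=O(\log\log n).
\end{equation}
Put $\chi_k=(1+g_k^W)/(1-\rho_k^2)^2$. By \eqref{DIFF} and \eqref{BETAB},
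\[
(\pi_k-\pi_k^Y)^2\le4\chi_k(V_k^W+V_k^Y)(f_k^W+\rho_k^2g_k^Y).
\]
Since $g_k^Y\le Ct_k/k$, it follows from \eqref{FW} and \eqref{HARDY} that
\begin{equation}\label{COMP}
\sum_{k=1}^n\frac{(\pi_k-\pi_k^Y)^2}{\chi_k}\quad\text{is slow.}
\end{equation}
Note that $\chi_k\le8$ for $k\notin\cB$.

\emph{Step 2: a logarithmic lower bound.} Let $u\in\dR^d$ be a unit vector of $\Ker L$. All estimates in this step are uniform in $u$. We have $u^T\Phi_k=u^T\Delta_k$. By \eqref{KERG} and \eqref{DELTA}, for some $0<s<1$ and all $k>q$,
\begin{equation}\label{FILT}
B(R)(u^T\Phi_k)=\sum_{i=1}^qu_{p+i}(\pi_{k-i}+y_{k-i+1})+O(s^k).
\end{equation}
Set $z_k=\sum_{i=1}^qu_{p+i}\pi_{k-i}^Y$. By Lemma \ref{LB3}(c),
\[
\frac1{\log n}\sum_{k=q+1}^nz_k^2\to\sigma^2\int|u_U|^2d\nu.
\]
By \eqref{KERG}, the positivity of $F^*L^+F$ and compactness, this limit is bounded away from zero.

Let $\mathcal G_n$ be the set of $k\in\{q+1,\dots,n\}$ such that none of $k-1,\dots,k-q$ lies in $\cB$. We have $(\pi_j^Y)^2\le CV_j^Y|Y_j|^2/j$. By \eqref{BAD} and the definition of $t_k$, the sum of the $z_k^2$ over the indices $q<k\le n$ outside $\mathcal G_n$ is slow. On $\mathcal G_n$, the right-hand side of \eqref{FILT} differs from $z_k$ by terms whose squares have sum $o(\log n)$, by \eqref{COMP} and $E_n=o(\log n)$. Hence, for large $n$,
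\[
\frac{\log n}C\le\sum_{k\in\mathcal G_n}\bigl(B(R)(u^T\Phi_k)\bigr)^2\le C\,u^TS_nu.
\]
Thus $\lambda_{\min}(S_n^W)\ge(\log n)/C$. By \eqref{BAD}, for large $n$ there is some $k\notin\cB$ with $\sqrt n\le k\le n$. Then $\Sigma_n\ge\Sigma_{k-1}\ge S_{k-1}^W/2$, so that
\begin{equation}\label{LOW}
\lambda_{\min}(\Sigma_n)\ge(\log n)/C.
\end{equation}

\emph{Step 3: comparison at all instants.} By \eqref{NE} and Lemma \ref{LA1},
\[
\beta_n^T\Sigma_{n-1}\beta_n\le V_n=O\bigl((\log n)^{1+\eta}\bigr)
\]
for every $\eta>0$. So $|\beta_n|$ is slow, by \eqref{LOW}. Since $\|K_{n-1}\|\le C\sqrt{nw_n}$, \eqref{ALPHA} gives
\begin{equation}\label{ALPHA0}
\alpha_n=O(n^{-1/3}).
\end{equation}
Therefore $\tau_n$ is slow. Now \eqref{KEY} yields $w_n=O((\log n)^{1+\eta+cd/N}\tau_n^N)$ for all $\eta$ and $N$. This means that $w_n/\log n$ is slow. By \eqref{LOW},
\[
\frac1{1-\rho_n^2}\le\frac{\lambda_{\max}(S_{n-1}^W)}{\lambda_{\min}(\Sigma_{n-1})}\le\frac{Cw_n}{\log n},\qquad g_n^W\le\frac{Cw_n}{\log n}.
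\]
Hence $\chi_n$ is slow. The three sequences of the statement are then slow, by \eqref{HARDY}, \eqref{BETAB} and \eqref{COMP}.

\emph{Step 4: the limit.} Put $e_k=\pi_{k-1}+y_k$. We now know that $\sum_{k\le n}(e_k-\pi_{k-1}^Y)^2=o(\log n)$. By Lemma \ref{LB3}(c),
\[
\frac1{\log n}\sum_{k=j+1}^ne_ke_{k-j}\to\sigma^2\int z^jd\nu.
\]
By \eqref{DELTA}, $W_k=\Pi Q^k\Delta_0+\sum_{j<k}\Pi G_je_{k-j}$. Truncating this filter as in the proof of Lemma \ref{LB1}, we find
\[
\frac{S_n^W}{\log n}\to\sigma^2\int\Pi\,G(z)G(z)^*\,\Pi\;d\nu(z)=\sigma^2T,
\]
because $\Pi G(\lambda)=0$ for $\lambda\in\Lambda$.

Finally, fix $0<\eta<1$. This limit gives $\sum_{\eta n<k\le n}|W_k|^2=o(\log n)$. Splitting the sum which defines $K_n$ at $\eta n$, we get
\[
\|K_n\|\le C\sqrt{\eta n\log n}+o(\sqrt{n\log n}),
\]
with $C$ independent of $\eta$. It remains to let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
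If $r=0$, Lemma \ref{LB2} gives $w_n=o(n)$, and \eqref{INFO} follows from \eqref{YOUNG} and Lemma \ref{LB1}. If $r\ge1$, it follows from Lemmas \ref{LB3} and \ref{LB4}. By Theorem \ref{TA2}, the weighted empirical measures of $D_k^{-1}M_k$ converge to $\cN(0,\sigma^4(L+T))$. By \eqref{NE} and \eqref{INFO},
\[
D_k\wt_k=\bigl(\sigma^{-2}(L+T)^{-1}+o(1)\bigr)D_k^{-1}M_k,
\]
which proves \eqref{ASCLT}.

Assume now that $\sum y_n^2/v_n<\infty$. By uniform integrability, it suffices to prove that
\begin{equation}\label{UI}
\sum_{k=1}^n\gamma_k|D_k^{-1}M_k|^m=O(\log v_n)\qquad\text{for all }m\ge2.
\end{equation}
By \eqref{YOUNG}, Lemma \ref{LB2} and summation by parts, $\sum|\Delta_n|^2/n<\infty$. Thus Lemma \ref{LB3}(b) proves \eqref{UI} when $r=0$. When $r\ge1$, it gives the bound for the component $M_k^Y/\sqrt k$ after another summation by parts.

For $M_k^W/\sqrt{\log k}$, we use Theorem \ref{TA3} with $v_n=\log n$. We only have to check that $|W_n\veps_{n+1}|^2=O(\log n)$. Write $W_n=W_n'+W_n''$, where
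\[
W_n'=\sum_{j=0}^{n-1}\Pi G_{n-1-j}\pi_j^Y.
\]
We have $(\pi_j^Y)^2\le CV_j^Y|\Phi_j|^2/(j+1)$, and $n/(j+1)\le n-j$ for $0\le j<n$. Hence, for some $0<s<1$,
\[
|W_n'|\le\frac C{\sqrt n}\max_{j\le n}\sqrt{V_j^Y}\;\sum_{j=0}^ns^{n-j}|\Phi_j|.
\]
By Lemma \ref{LB3}(a) and (b), $W_n'\veps_{n+1}$ is slow. Next, Young's inequality gives
\[
\sum_{k=0}^n|W_k''|^2\le C\Bigl(1+E_n+\sum_{k=0}^n(\pi_k-\pi_k^Y)^2\Bigr).
\]
By Lemma \ref{LB4} and summation by parts, $\sum|W_n''|^2/\log n<\infty$. Consequently $\sum|W_n''\veps_{n+1}|^2/\log n<\infty$, so that $|W_n''\veps_{n+1}|^2=o(\log n)$. This proves \eqref{UI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) By \eqref{ALPHA},
\[
\sqrt k\,\alpha_k=\bigl(\sigma^{-2}L^++o(1)\bigr)\frac{M_k^Y}{\sqrt k}+\xi_k,\qquad|\xi_k|\le C\rho_k|(S_{k-1}^W)^{1/2}\beta_k|.
\]
Since $\rho_k\le1$, Lemma \ref{LB4} shows that $\sum_{k\le n}|\xi_k|^m/k=o(\log n)$ for every $m\ge2$. The claim follows from Lemma \ref{LB3}(b).

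(ii) For $0\le t\le1$, put
\[
\mathsf B_n(t)=\frac{T^+M^W_{\lfloor n^t\rfloor}}{\sigma^2\sqrt{\log n}}.
\]
By Lemma \ref{LB4}, the increasing process of $\mathsf B_n$ at time $t$ converges to $tT^+$. The same lemma gives $\max_{k\le n}|W_k|^2=o(\log n)$, so \eqref{H2} implies the conditional Lindeberg condition. These are the two hypotheses of the functional central limit theorem for martingales \cite[Theorem VIII.3.33]{JS}. Thus $\mathsf B_n$ converges in distribution to $\mathsf B$ in the Skorokhod space.

Applying (i) at the instants $\lfloor n^t\rfloor$, we also have
\[
\mathsf m_n:=\frac1{\log n}\sum_{k=3}^n\frac1k\,\delta_{(\log k/\log n,\ \sqrt k\alpha_k)}\Rightarrow dt\otimes\cN(0,L^+)\qquad\text{a.s.}
\]
on $[0,1]\times\Ran L$. This limit is deterministic, so the pair $(\mathsf B_n,\mathsf m_n)$ converges in distribution. By \eqref{BETA} and \eqref{INFO},
\[
\sqrt{\log k}\,\beta_k=\bigl(\sigma^{-2}T^++o(1)\bigr)\frac{M_k^W}{\sqrt{\log k}}+O\Bigl(\rho_k\sqrt{V_k^Y}\Bigr).
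\]
Here $\sum_{k\le n}\rho_k^2V_k^Y/k=o(\log n)$. For $0<\eta<1$, the maximum of $|M_k^W|/\sqrt{\log k}$ over $n^\eta\le k\le n$ is bounded in probability, while the indices $k<n^\eta$ carry the mass $\eta+o(1)$. Therefore, for every bounded Lipschitz function $h$,
\[
\frac1{\log n}\sum_{k=1}^n\frac1kh(D_k\wt_k)-\int h\bigl(z+\mathsf B_n(t)/\sqrt t\bigr)\,\mathsf m_n(dt,dz)\to0
\]
in probability. The integral is continuous in the pair formed by the path and the measure, at every continuous path and every measure which does not charge $\{t=0\}$. By the continuous mapping theorem, it converges in distribution to the integral of $h$ against the random measure in (ii). As $h$ is an arbitrary bounded Lipschitz function, (ii) follows.

(iii) By \eqref{ALPHA0}, $\sqrt{\log k}\,u^T\wt_k=(\Pi u)^TD_k\wt_k+o(1)$. By (ii), the logarithmic empirical measures of this sequence converge in distribution to $\int_0^1\delta_{u^T\mathsf B_t/\sqrt t}\,dt$. Since $u^TT^+u>0$, this measure almost surely has no atom at zero. The mass it gives to $(0,\infty)$ is the time spent above zero by a real Brownian motion on $[0,1]$. L\'evy's arcsine law completes the proof.
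\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Use the test function $h(z)=(z^TLz)^m$ in Theorem \ref{T1} if $r=0$, and in Theorem \ref{T2}(i) if $r\ge1$. Under $\cN(0,L^+)$, the variable $z^TLz$ is chi-square with $d-r$ degrees of freedom. This gives \eqref{MOM}. By \eqref{CL}, the sum in \eqref{LOGLAW} is $\sum_{k<n}\pi_k^2$. Its limit is given by Lemma \ref{LB3}(c) with $j=0$, together with Lemma \ref{LB4} if $r\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
(i) Take $\Phi_0=\Psi_0$ and $y_{n+1}=-\pi_n$, which is $\cF_n$-measurable. By \eqref{DELTA}, $\Delta_n=0$ for all $n$, and so $W_n=0$. Then \eqref{BETA} and \eqref{DIFF} give $\beta_n=\beta_0$ and $\pi_n=\pi_n^Y$. By Lemma \ref{LB3}(c), $E_n\sim\sigma^2(d-r)\log n$.

(ii) Choose $\max(a,1)<\alpha<2$ and a symmetric noise with $\dP(|\veps_1|>t)=t^{-\alpha}$ for $t\ge1$. The closed loop is $X_{n+1}=-\wt_nX_n+\veps_{n+1}$. Choose $1<b<\alpha$ close to $\alpha$, and $0<\eta<1/\alpha$ small, so that
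\begin{equation}\label{EXPO}
1-\frac b2-\frac b\alpha+b\eta<0,\qquad\frac{1+\eta}b-\frac2\alpha+2\eta<-\frac12.
\end{equation}
By symmetry, $\dP(|X_{k+1}|>t\,|\,\cF_k)\ge t^{-\alpha}/2$ for $t\geq1$. Hence
\[
\dP\Bigl(\max_{1\le k\le n}|X_k|\le n^{1/\alpha-\eta}\Bigr)\le\exp(-n^{\alpha\eta}/2),
\]
and $S_n\ge n^{2/\alpha-2\eta}$ for large $n$. By H\"older's inequality,
\[
\sum_{k=n+1}^{2n}\Bigl(\frac{|X_k|}{S_k}\Bigr)^b\le n^{1-b/2}\Bigl(\sum_{k>n}\frac{X_k^2}{S_k^2}\Bigr)^{b/2}\le n^{1-b/2}S_n^{-b/2}.
\]
Summing over dyadic blocks and using \eqref{EXPO}, we get $\sum(|X_k|/S_k)^b<\infty$.

By Chow's theorem \cite[Theorem 2.17]{HH}, a martingale converges wherever the conditional absolute moments of order $b\in[1,2]$ of its increments are summable. Thus $\sum X_k\veps_{k+1}/S_k$ converges, and Kronecker's lemma gives $\wt_n=M_n/S_{n-1}\to0$. For large $n$, we then have $|X_{n+1}|\le|X_n|/2+|\veps_{n+1}|$. Hence $\sum_{k\le n}|X_k|^b=O(n)$ and $\sum|X_k|^b/k^{1+\eta}<\infty$. A second application of Chow's theorem and Kronecker's lemma gives $M_n=o(n^{(1+\eta)/b})$. By \eqref{EXPO}, $\sqrt n\,\wt_n\to0$.
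\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} Y. Abbasi-Yadkori and C. Szepesv\'ari, Regret bounds for the adaptive control of linear quadratic systems, \emph{Proc. 24th Annual Conference on Learning Theory} (2011), 1--26.

\bibitem{AW} K. J. \AA str\"om and B. Wittenmark, On self tuning regulators, \emph{Automatica} 9 (1973), 185--199.

\bibitem{B98} B. Bercu, Central limit theorem and law of iterated logarithm for least squares algorithms in adaptive tracking, \emph{SIAM J. Control Optim.} 36 (1998), 910--928.

\bibitem{BCF} B. Bercu, P. C\'enac and G. Fayolle, On the almost sure central limit theorem for vector martingales: convergence of moments and statistical applications, \emph{J. Appl. Probab.} 46 (2009), 151--169.

\bibitem{BV1} B. Bercu and V. V\'azquez, A new concept of strong controllability via the Schur complement for ARX models in adaptive tracking, \emph{Automatica} 46 (2010), 1799--1805.

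\bibitem{BV2} B. Bercu and V. V\'azquez, On the usefulness of persistent excitation in ARX adaptive tracking, arXiv:0903.2572 (2009).

\bibitem{BV3} B. Bercu and V. V\'azquez, On the almost sure central limit theorem for ARX processes in adaptive tracking, arXiv:1811.08960 (2018).

\bibitem{BCH} I. Berkes, E. Cs\'aki and L. Horv\'ath, Almost sure central limit theorems under minimal conditions, \emph{Statist. Probab. Lett.} 37 (1998), 67--76.

\bibitem{Bro} G. A. Brosamler, An almost everywhere central limit theorem, \emph{Math. Proc. Cambridge Philos. Soc.} 104 (1988), 561--574.

\bibitem{CM} F. Chaabane and F. Maaouia, Th\'eor\`emes limites avec poids pour les martingales vectorielles, \emph{ESAIM Probab. Stat.} 4 (2000), 137--189.

\bibitem{Duflo} M. Duflo, \emph{Random Iterative Models}, Springer, Berlin, 1997.

\bibitem{EK} P. Erd\H os and M. Kac, On the number of positive sums of independent random variables, \emph{Bull. Amer. Math. Soc.} 53 (1947), 1011--1020.

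\bibitem{Guo} L. Guo, Convergence and logarithm laws of self-tuning regulators, \emph{Automatica} 31 (1995), 435--450.

\bibitem{GC} L. Guo and H. F. Chen, The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers, \emph{IEEE Trans. Automat. Control} 36 (1991), 802--812.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, New York, 1980.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, second edition, Springer, Berlin, 2003.

\bibitem{LP} M. T. Lacey and W. Philipp, A note on the almost sure central limit theorem, \emph{Statist. Probab. Lett.} 9 (1990), 201--205.

\bibitem{LW} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, \emph{Ann. Statist.} 10 (1982), 154--166.

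\bibitem{Liu} Z. Liu, Control and identification in least-squares self-tuning regulation with unknown input gain, arXiv:2609.11831 (2026).

\bibitem{Sch} P. Schatte, On strong versions of the central limit theorem, \emph{Math. Nachr.} 137 (1988), 249--256.

\end{thebibliography}

\end{document}
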